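# Average Consensus under Bounded Relative Fluctuations of the Laplacian: Optimal Exponent, Exact Rate of Linear Protocols and Explicit Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the Chebyshev acceleration of average consensus survives when an undirected network changes at every step. The Laplacians are arbitrary subject to $(1-\delta)\mathcal L_*\preceq\mathcal L(k)\preceq(1+\delta)\mathcal L_*$, where $0<\delta<1$ and the nonzero eigenvalues of a fixed nominal Laplacian $\mathcal L_*$ lie in a known compact set $S$. All rates are worst-case rates over such networks, of any size. We obtain five results. 1) The optimal rate of linear protocols with common coefficients and memory is exactly $e^{-g}$, where $g$ is the value at the origin of the Green function of the union of the discs $|z-\lambda|\le\delta\lambda$, $\lambda\in S$. 2) If weights of either sign are admitted, no deterministic distributed algorithm has a better rate. 3) For $S=[\alpha,\beta]$, nonnegative weights and fixed $\delta$, the optimal asymptotic number of rounds per digit of accuracy, over all deterministic distributed algorithms, has order $\kappa^{p}$ as $\kappa=\beta/\alpha\to\infty$, where $p=\pi/(2\pi-2\arcsin\delta)$. 4) An explicit time-invariant filter with fading memory attains this order. 5) Every memoryless gain sequence is slower by a positive power of $\kappa$.

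## I. Introduction

The speed of average consensus in a multi-agent system (MAS) is governed by the eigenratio $\kappa=\beta/\alpha$, where $[\alpha,\beta]$ contains the nonzero Laplacian eigenvalues. Xiao and Boyd [1] showed that the best constant gain has rate $(\kappa-1)/(\kappa+1)$. Yi, Chai and Zhang [2] viewed a time-varying gain sequence as a polynomial graph filter. For a fixed graph, they obtained finite-time consensus when the spectrum is known, and the optimal worst-case rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ when only $\alpha$ and $\beta$ are known. One memory slot gives the same rate [3], and Scaman et al. [4] proved that the order $\sqrt\kappa$ is optimal for decentralized optimization on fixed graphs. For a general spectral set, the best rate of a polynomial filter is given by a Green function [5], [6].

Time-varying networks behave differently. Kovalev et al. [7] proved that the complexity of decentralized optimization is linear in $\kappa$ when the graph switches arbitrarily. Metelev et al. [8] showed that limiting the number of edges changed per round need not restore acceleration. Montijano et al. [9] gave sufficient conditions for a Chebyshev iteration to converge under switching. Pasechnyuk-Vilensky and Takáč [10] studied the sensitivity of Chebyshev-exact recurrences to a varying matrix.

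Despite these results, a basic case has, to our knowledge, remained open. The weights of a network are often known only within a relative tolerance, and the errors change from step to step. The Laplacians then do not commute, so there is no common graph Fourier basis. It is unclear whether a fixed tolerance permits any acceleration as $\kappa\to\infty$, what the best rate is, and whether gain scheduling can still replace memory.

We answer these questions when the tolerance is measured on quadratic forms, as in spectral sparsification [11]. The results below are worst-case statements over networks of all sizes, and algorithms are deterministic.

1) *The exact rate of linear protocols.* Each nominal eigenvalue $\lambda$ must be replaced by the complex disc $|z-\lambda|\le\delta\lambda$, although every Laplacian has a real spectrum. The Green function of the union of these discs gives the optimal rate of linear protocols with common coefficients (Theorem 1).

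2) *Optimality among all algorithms.* With weights of either sign, as admitted in [1], [4], this rate cannot be improved by nonlinear updates, unlimited messages or advance knowledge of the graphs (Theorem 2).

3) *The optimal exponent.* For nonnegative weights, nominal spectrum in $[\alpha,\beta]$ and fixed $\delta\in(0,1)$, the optimal asymptotic number of rounds per digit has order $\kappa^p$ as $\kappa\to\infty$, where
$$p=p(\delta)=\frac{\pi}{2(\pi-\arcsin\delta)}. \tag{1}$$
The lower bound holds for all distributed algorithms (Theorem 3). As $\delta$ ranges over $(0,1)$, $p$ takes every value between the fixed-graph exponent $1/2$ and the switching exponent $1$.

4) *An explicit design and the need for memory.* In the same setting, a momentum filter of fractional order attains the order $\kappa^p$ (Theorem 4). The memoryless protocol of [2] needs at least order $\kappa^{q}$ for some $q>p$, whatever its gains (Theorem 5).

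Section II describes the model. Sections III and IV derive the exact rate, and Section V derives the exponent. Section VI treats the explicit design and memoryless gains. Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

### A. Fluctuating Networks and Consensus Algorithms

At time $k$, the $N\ge2$ agents communicate over an undirected graph with weights $a_{ij}(k)=a_{ji}(k)$ and Laplacian $\mathcal L(k)$. Agents $i$ and $j$ are linked if $a_{ij}(k)\ne0$. Fix $\delta\in(0,1)$ and a nonempty compact set $S\subset(0,\infty)$. Write $\alpha=\min S$, $\beta=\max S$, $\kappa=\beta/\alpha$ and $\phi=\arcsin\delta$.

**Definition 1.** A network sequence is *admissible* if there is a Laplacian $\mathcal L_*$, with a simple zero eigenvalue and all other eigenvalues in $S$, such that
$$(1-\delta)\mathcal L_*\preceq\mathcal L(k)\preceq(1+\delta)\mathcal L_*,\qquad k\ge0. \tag{2}$$
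All weights, including those of $\mathcal L_*$, are nonnegative unless we speak of *signed weights*.

Condition (2) holds if each weight stays within a relative error $\delta$ of its nominal value. It also allows links to appear and disappear.

Let $\Pi=\vec1\vec1^{\,T}/N$. The consensus error is $e(k)=x(k)-\Pi x(0)$, and $\|\cdot\|$ is the Euclidean norm. We compare three nested classes of algorithms.

A *gain sequence* is the protocol of [2], namely $x(k+1)=x(k)-\varepsilon(k)\mathcal L(k)x(k)$.

A *linear protocol* also uses each agent's past measurements:
$$x_i(k+1)=x_i(k)+\sum_{t=0}^k\varepsilon(k,t)\sum_j a_{ij}(t)\big(x_j(t)-x_i(t)\big).$$
In both classes the coefficients are real, common to all agents and independent of the network. The average is preserved. Equivalently, a linear protocol is
$$x(k)=x(0)-\sum_{t<k}c_{kt}\,\mathcal L(t)x(t) \tag{3}$$
with arbitrary real $c_{kt}$.

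In a *distributed algorithm*, $x_i(T)$ may be any function of the whole network sequence and of those initial states that can reach agent $i$ in rounds $0,\dots,T-1$, crossing at most one current link per round.

**Definition 2.** For each class, $\gamma_T$ is the infimum of the numbers $\gamma$ for which some member of the class guarantees $\|e(T)\|\le\gamma\|e(0)\|$ for all $N$, all admissible sequences and all $x(0)$. The three values satisfy $\gamma_T^{\rm all}\le\gamma_T^{\rm lin}\le\gamma_T^{\rm gain}$. A tilde denotes the corresponding value for signed weights.

### B. The Frequency Region and Its Green Function

Define
$$E=\bigcup_{\lambda\in S}\{z\in\mathbb C:\ |z-\lambda|\le\delta\lambda\},\qquad \Omega=(\mathbb C\cup\{\infty\})\setminus E. \tag{4}$$
The compact set $E$ has finitely many components, each containing a disc. Its vertical sections are segments centered on the real axis. Hence $\Omega$ is a connected domain, regular for the Dirichlet problem, and it contains $0$.

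Let $G$ be the Green function of $\Omega$ with pole at infinity [12]. It is positive and harmonic off $E$, vanishes continuously on $E$, and equals $\ln|z|+O(1)$ at infinity. Put
$$g=G(0).$$
Let $\omega$ be the harmonic measure of $\Omega$ at $0$. It is a nonatomic probability measure on $\partial\Omega$, invariant under conjugation. Write $\|f\|_\omega^2=\int|f|^2d\omega$. We need the following standard form of the Bernstein–Walsh inequality.

**Lemma 1.** Let $h$ be a rational function with no finite pole in $\overline\Omega$, and let $h(z)=O(|z|^m)$ at infinity, where $m\in\mathbb Z$. Then $|h(0)|\le e^{mg}\|h\|_\omega$.

*Proof:* The function $\ln|h|-mG$ is bounded above near infinity, so it is subharmonic on $\Omega$. Thus $\ln|h(0)|-mg\le\int\ln|h|\,d\omega$. By Jensen's inequality the integral is at most $\ln\|h\|_\omega$. ∎

## III. Exact Convergence Rate of Linear Protocols

The graph filter of protocol (3) is the polynomial sequence
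$$h_0=1,\qquad h_k(z)=1-z\sum_{t<k}c_{kt}h_t(z).$$
On a fixed graph, $x(k)=h_k(\mathcal L)x(0)$. We show that a fluctuating network can imitate every complex frequency in the open discs of (4). We then show that, for a suitably realized filter, it can do essentially nothing worse.

**Theorem 1.** For every $T\ge1$,
$$e^{-gT}\le\gamma_T^{\rm lin}\le\tilde\gamma_T^{\rm lin}\le\frac{4\sqrt\kappa\,(T+1)}{\delta^2\,\big(e^{(T+1)g}-1\big)}. \tag{5}$$
In particular, $\lim_{T\to\infty}(\gamma_T^{\rm lin})^{1/T}=e^{-g}$.

*Proof: Lower bound.* Take $\lambda\in S$ and $\mu\in\mathbb C$ with $|\mu-\lambda|<\delta\lambda$. Choose $N\ge3$ such that $|1-\mu/\lambda|\le\delta\cos(\pi/N)$. Index the agents modulo $N$ and let $\xi=e^{2\pi\mathrm i/N}$. For $c\in\mathbb C$, define $x^{(c)}_j=\operatorname{Re}(c\xi^j)$. This vector has average zero and squared norm $N|c|^2/2$.

The permutation $j\mapsto m-j$ has a symmetric matrix and sends $x^{(c)}$ to $x^{(\xi^{-m}\bar c)}$. Take convex combinations of these matrices. For every $|\zeta|\le\cos(\pi/N)$ we obtain a symmetric stochastic matrix $R_\zeta$ with $R_\zeta x^{(c)}=x^{(\zeta\bar c)}$. The matrix
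$$\mathcal L_\zeta=\lambda\big[(1-\delta)(I-\Pi)+\delta(I-R_\zeta)\big]$$
is a Laplacian with nonnegative weights. It equals $\lambda(I-\delta R_\zeta)$ on $\vec1^{\perp}$, so it satisfies (2) with $\mathcal L_*=\lambda(I-\Pi)$.

For $c\ne0$, the choice $\zeta=(1-\mu/\lambda)c/(\delta\bar c)$ gives $\mathcal L_\zeta x^{(c)}=x^{(\mu c)}$. For $c=0$, any $\zeta$ does. Start from $x^{(1)}$ and make this choice at every step. Since the $c_{kt}$ are real, induction gives $x(k)=x^{(h_k(\mu))}$.

The points $\mu$ are dense in $E$. The worst-case error ratio is therefore at least $\max_E|h_T|$, which is at least $e^{-gT}$ by Lemma 1.

*Upper bound, Step 1: a triangular matrix.* Let $\mathcal A$ be the algebra of real rational functions with no pole in $\overline\Omega$. The *jet* of a function holomorphic at infinity is its Taylor polynomial of degree $T$ in $1/z$. Every real jet is the jet of an element of $\mathcal A$, because $(z-\alpha)^{-k}\in\mathcal A$ for $k\ge0$.

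Define the norm of a jet as the infimum of $\|f\|_\omega$ over all $f\in\mathcal A$ with that jet. As a quotient of an inner-product norm, it satisfies the parallelogram law. It is also definite. Indeed, Harnack's inequality gives $|f(z)|\le C\|f\|_\omega$ in a fixed neighborhood of infinity, so $\|f\|_\omega$ controls the Taylor coefficients.

Apply the Gram–Schmidt process to $z^{-T},\dots,z^{-1},1$, in this order. It gives an orthonormal basis $\varphi_T,\dots,\varphi_0$ in which $\varphi_k$ vanishes to order $k$ at infinity. Multiplication by $1/z$ therefore has a strictly lower triangular matrix $Z=(Z_{kt})_{0\le k,t\le T}$ in this basis.

Multiplication by $f\in\mathcal A$ has norm at most $\max_{\partial\Omega}|f|$. For $\lambda\in S$ we have $|z-\lambda|\ge\delta\lambda$ on $\partial\Omega$. Taking $f=\lambda/(z-\lambda)$ gives
$$\|(I-\lambda Z)^{-1}\lambda Z\|\le1/\delta,\qquad\lambda\in S. \tag{6}$$

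*Step 2: time weights.* Let $d\in\mathbb R^{T+1}$ be the coordinate vector of the jet $1-\alpha/z$. Then $(I-\lambda Z)^{-1}d$ is the coordinate vector of
$$\frac{z-\alpha}{z-\lambda}=1+\frac{\lambda-\alpha}{z-\lambda},$$
so its norm is at most $1+1/\delta$.

Let $f\in\mathcal A$ have the jet $1-\alpha/z$, and put $h=1-zf/(z-\alpha)$. Then $h(0)=1$ and $h=O(|z|^{-T-1})$. Lemma 1 gives
$$e^{(T+1)g}\le\|h\|_\omega\le1+(1+1/\delta)\|f\|_\omega .$$
Taking the infimum over $f$ bounds $\|d\|$ from below. Since $1+1/\delta<2/\delta$ and $S$ is compact, we may perturb $d$ so that all its entries are nonzero and
$$\max_{\lambda\in S}\|(I-\lambda Z)^{-1}d\|\le\frac2\delta,\qquad\|d\|\ge\frac\delta2\big(e^{(T+1)g}-1\big). \tag{7}$$

*Step 3: the protocol.* Set $c_{kt}=-Z_{kt}d_t/d_k$. On $\vec1^\perp$, condition (2) means that
$$\mathcal L(k)=\mathcal L_*^{1/2}(I+\Delta_k)\mathcal L_*^{1/2},\qquad\|\Delta_k\|\le\delta. \tag{8}$$
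Put $y(k)=\mathcal L_*^{1/2}e(k)$ and $v_k=d_ky(k)$. By (3),
$$v_k=d_ky(0)+\sum_{t<k}Z_{kt}\,\mathcal L_*(v_t+\Delta_tv_t).$$
Stack $v_0,\dots,v_T$ into $v$ and let $\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_T)$. Then
$$v=(I-Z\otimes\mathcal L_*)^{-1}(d\otimes y(0))+\mathcal R\Delta v,\qquad\mathcal R=(I-Z\otimes\mathcal L_*)^{-1}(Z\otimes\mathcal L_*).$$
Diagonalize $\mathcal L_*$. By (6) and (7), $\|\mathcal R\|\le1/\delta$, and the first term has norm at most $2\|y(0)\|/\delta$.

Thus $\mathcal R\Delta$ has norm at most one. It is strictly block lower triangular, so $(\mathcal R\Delta)^{T+1}=0$ and $\|(I-\mathcal R\Delta)^{-1}\|\le T+1$. Hence $\|v\|\le2(T+1)\|y(0)\|/\delta$.

Finally, replace $x(T)$ by $\sum_{k=0}^Td_k^2x(k)/\|d\|^2$. This changes only the last row of coefficients in (3). By the Cauchy–Schwarz inequality, the new $y(T)$ has norm at most $\|v\|/\|d\|$. Returning from $y$ to $e$ costs a factor $\sqrt\kappa$, and (7) gives (5). The signs of the weights were not used. ∎

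**Remark 1.** Restarting this protocol every $T$ steps gives a periodic protocol with finite memory, whose rate tends to $e^{-g}$ as $T\to\infty$. The nominal Laplacian may then change between periods.

**Remark 2.** The upper bound also covers nonlinear links. Suppose that each link applies to $x_j-x_i$ an odd function $\chi$ with $|\chi(u)-u|\le\delta|u|$, such as a logarithmic quantizer. Along any trajectory this is an admissible fluctuation of the weights.

## IV. Performance Limit of General Distributed Algorithms

The next lemma is the usual locality argument; compare [4], [7].

**Lemma 2.** Divide the agents into nonempty groups $0,\dots,T+1$, containing fractions $\pi_0,\dots,\pi_{T+1}$ of them. Suppose that, for $0\le k<T$, $\mathcal L(k)$ has no link between groups $0,\dots,k$ and groups $k+2,\dots,T+1$. If a distributed algorithm guarantees $\|e(T)\|\le\gamma\|e(0)\|$ on this sequence, then
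$$\gamma^2\ge\frac{\pi_0\,\pi_{T+1}}{1-\pi_0}.$$

*Proof:* For $x(0)=0$, every output must be zero. Now let $x(0)$ be the indicator of group $0$. The states of that group cannot reach group $T+1$ in $T$ rounds, so group $T+1$ still outputs zero. Hence $\|e(T)\|^2\ge N\pi_{T+1}\pi_0^2$, while $\|e(0)\|^2=N\pi_0(1-\pi_0)$. ∎

The next lemma shows when the links between two sets can be removed within the tolerance. For a quadratic form $\mathcal Q$, we write $\mathcal Q(u,v)$ for the associated bilinear form.

**Lemma 3.** Let $\mathcal Q$ be a positive semidefinite form on $\mathbb R^N$, and let $U,V$ be subspaces such that
$$|\mathcal Q(u,v)|\le\delta\sqrt{\mathcal Q(u)\mathcal Q(v)},\qquad u\in U,\ v\in V. \tag{9}$$
Then
$$(1-\delta)\mathcal Q(u+v)\le(1-\delta^2)\big(\mathcal Q(u)+\mathcal Q(v)\big)\le(1+\delta)\mathcal Q(u+v). \tag{10}$$
Moreover, there is a form $\mathcal Q'$ with $(1-\delta)\mathcal Q\le\mathcal Q'\le(1+\delta)\mathcal Q$ for which $U$ and $V$ are orthogonal.

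*Proof:* By (9), $\mathcal Q(u+v)$ lies between $1-\delta$ and $1+\delta$ times $\mathcal Q(u)+\mathcal Q(v)$. This gives (10). Modulo its kernel, $\mathcal Q$ is an inner product and the sum $U+V$ is direct. Write $x=u+v+w$ with $w$ orthogonal to $U+V$ in this inner product, and set $\mathcal Q'(x)=(1-\delta^2)(\mathcal Q(u)+\mathcal Q(v))+\mathcal Q(w)$. ∎

**Theorem 2.** For signed weights, $\tilde\gamma_T^{\rm all}\ge\frac12e^{-gT}$ for every $T\ge1$. Consequently,
$$\lim_{T\to\infty}(\tilde\gamma_T^{\rm all})^{1/T}=e^{-g}.$$

*Proof:* We start from the Krylov subspaces of a normal matrix with nonzero eigenvalues in $E$, and convert them into symmetric networks.

*Step 1: the subspaces.* The Gram matrix of $1,z,\dots,z^T$ for $\omega$ is positive definite. Approximate $\omega$ by a finitely supported, conjugation-invariant probability measure $\sigma$ on the union of the open discs in (4). By Lemma 1 and continuity, we may arrange that
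$$m:=\min\Big\{\int|h|^2d\sigma:\ h\text{ a real polynomial},\ \deg h\le T,\ h(0)=1\Big\}>\tfrac12e^{-2gT}.$$
Clearly $m\le1$. For $z\in\operatorname{supp}\sigma$, choose $\lambda(z)=\lambda(\bar z)\in S$ with $|z-\lambda(z)|\le\delta'\lambda(z)$, where $\delta'<\delta$ is fixed. Set $\lambda(0)=0$.

Let $\mathcal K$ be the real Euclidean space of functions on $\{0\}\cup\operatorname{supp}\sigma$ satisfying $f(\bar z)=\overline{f(z)}$, with
$$\langle f,h\rangle=f(0)h(0)+\int f\bar h\,d\sigma .$$
Let $\mathcal L_*$ be multiplication by $\lambda(z)$, and let $\mathcal Q(f)=\langle\mathcal L_*f,f\rangle$. The kernel of $\mathcal L_*$ is spanned by the unit vector $v$ that equals $1$ at the origin and $0$ elsewhere.

Let $V_k\subset\mathcal K$ consist of the real polynomials of degree at most $k$. Put
$$W_0=V_0,\qquad W_k=V_k\ominus V_{k-1}\ \ (1\le k\le T),\qquad W_{T+1}=V_T^\perp,$$
and let $\pi_k$ be the squared norm of the projection of $v$ on $W_k$. Then
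$$\pi_0=\frac12,\qquad\pi_{T+1}=\min_{c\in\mathbb R}\big[(1-c)^2+c^2m\big]=\frac m{1+m}>\frac14e^{-2gT}. \tag{11}$$
In particular $v\notin V_T$. Each $W_k$ is nonzero, since $V_k=V_{k-1}$ would imply that $V_{k-1}$ contains all polynomials, and hence $v$.

If $f\in V_k$ and $h\perp V_{k+1}$, then $\langle zf,h\rangle=0$. Therefore
$$|\mathcal Q(f,h)|=\Big|\int(\lambda(z)-z)f\bar h\,d\sigma\Big|\le\delta'\sqrt{\mathcal Q(f)\mathcal Q(h)}. \tag{12}$$

*Step 2: the agents.* For $0\le k<T$, (11) shows that $v$ belongs to neither $V_k$ nor $V_{k+1}^\perp$. Thus $\mathcal Q$ is definite on both, and the best constant in (12) depends continuously on these subspaces. Apply to all the subspaces one orthogonal map close to the identity. We can thereby make every $\pi_k$ a positive rational, while keeping (12) with $\delta$ in place of $\delta'$ and
$$\pi_0\pi_{T+1}/(1-\pi_0)>\tfrac14e^{-2gT}.$$

Choose $N$ such that each $N\pi_k$ is an integer not less than $\dim W_k$. Enlarge $W_k$ to dimension $N\pi_k$ by new orthogonal directions, on which $\mathcal L_*$ acts as $\alpha I$. These directions add nothing to the left side of (12), so the bound persists.

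In each $W_k$, choose an orthonormal basis in which the projection of $v$ has all coordinates $N^{-1/2}$. Regard its elements as the agents of group $k$. Then $v=\vec1/\sqrt N$, and $\mathcal L_*$ is a Laplacian with signed weights and nonzero spectrum in $S$.

*Step 3: the networks.* For $k<T$, apply Lemma 3 to $W_0\oplus\dots\oplus W_k$ and $W_{k+2}\oplus\dots\oplus W_{T+1}$, and let $\mathcal L(k)$ be the matrix of the resulting form. Set $\mathcal L(k)=\mathcal L_*$ for $k\ge T$. These matrices satisfy (2), so they annihilate $\vec1$. Lemma 2 gives the lower bound, and Theorem 1 gives the limit. ∎

## V. Optimal Exponent on Networks with Nonnegative Weights

In this section and the next, $S=[\alpha,\beta]$ with $\kappa>1$, as in [2], and $p$ is given by (1).

The construction in Theorem 2 gives no control over the signs of the weights. We now use a fractional power of a weighted path as the nominal network. In each round, its long links are rerouted through one group of agents. A moving bottleneck also appears in the star graphs of [7]. The cost of the rerouting is bounded by the Helson–Szegő argument for the angle between the past and the future of a stationary process [13].

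**Theorem 3.** For nonnegative weights and every $T\ge1$,
$$\gamma_T^{\rm all}\ge\left(\frac{\kappa^p-1}{\kappa^p+1}\right)^{T}. \tag{13}$$
Moreover, the time constant $1/g$ of the optimal linear protocols satisfies
$$\frac{\kappa^p-1}2\le\frac1g\le\frac{12\,\kappa^p}{1-\delta}. \tag{14}$$

*Proof:* Put $s=1-\phi/\pi=1/(2p)$ and $n=T+1$. Fix a rational $\rho$ with $0<\rho<(\kappa^p-1)/(\kappa^p+1)$. Then
$$\Big(\frac{1+\rho}{1-\rho}\Big)^{2s}<\kappa. \tag{15}$$

*Step 1: the nominal form.* For $x=(x_0,\dots,x_n)\in\mathbb R^{n+1}$, define
$$\eta_x(z)=\sum_{j=1}^n\rho^j(x_j-x_{j-1})z^j,\qquad\mathcal Q(x)=\int_{|z|=1}|1-\rho z|^{2s-2}|\eta_x(z)|^2\,\frac{|dz|}{2\pi}.$$
Adding a constant to $x$ does not change $\mathcal Q$, so assume $x_0=0$. Extend $x$ by $x_j=0$ for $j<0$ and $x_j=x_n$ for $j>n$. Then $f_j=\rho^jx_j$ defines an element of $\ell^2(\mathbb Z)$, and $\eta_x(z)=(1-\rho z)\sum_jf_jz^j$. By Parseval's identity,
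$$(1-\rho)^{2s}\sum_{j=1}^nm_j(x_j-x_0)^2\le\mathcal Q(x)\le(1+\rho)^{2s}\sum_{j=1}^nm_j(x_j-x_0)^2, \tag{16}$$
where $m_j=\rho^{2j}$ for $1\le j<n$ and $m_n=\rho^{2n}/(1-\rho^2)$.

We claim that $\mathcal Q$ is a Laplacian form with nonnegative weights. Define $(Pf)_j=\rho(f_{j-1}+f_{j+1})/(1+\rho^2)$. Then $\mathcal Q(x)=(1+\rho^2)^s\langle f,(I-P)^sf\rangle$. Since $0<s<1$,
$$(I-P)^s=\sum_{l\ge1}b_l(I-P^l),\qquad b_l=(-1)^{l+1}\binom sl>0.$$
The matrix $P^l$ is symmetric and nonnegative, and it fixes the sequence $(\rho^j)$. Consequently,
$$\langle f,(I-P^l)f\rangle=\sum_{i<j}(P^l)_{ij}\,\rho^{i+j}(x_i-x_j)^2.$$
Sum over $l$, merge all indices $j\le0$ into $0$, and merge all indices $j\ge n$ into $n$. We obtain $\mathcal Q(x)=\sum_{0\le i<j\le n}w_{ij}(x_i-x_j)^2$ with $w_{ij}\ge0$. The weights are finite because $\mathcal Q$ is.

*Step 2: rerouting through a vertex.* For $1\le c\le n-1$, write $x=x^-+x^+$, where
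$$x^-_j=x_{\min(j,c)},\qquad x^+_j=x_{\max(j,c)}-x_c.$$
The polynomial $\eta_{x^-}$ contains only powers at most $c$, and $\eta_{x^+}$ only powers greater than $c$. On the unit circle, $\eta_{x^+}\overline{\eta_{x^-}}$ is thus a polynomial in $z$ without constant term. Its integral against the holomorphic function $F(z)=(1-\rho z)^{2s-2}$ vanishes.

We have $|\arg F|\le(2-2s)\pi/2=\phi$, and so
$$\big|\,|F|-F\cos\phi\,\big|\le|F|\sin\phi=\delta|F|.$$
The Cauchy–Schwarz inequality now gives
$$|\mathcal Q(x^+,x^-)|=\Big|\int\big(|F|-F\cos\phi\big)\,\eta_{x^+}\overline{\eta_{x^-}}\,\frac{|dz|}{2\pi}\Big|\le\delta\sqrt{\mathcal Q(x^+)\mathcal Q(x^-)}.$$
By (10), the form $\mathcal Q_c(x)=(1-\delta^2)\big(\mathcal Q(x^-)+\mathcal Q(x^+)\big)$ satisfies
$$(1-\delta)\mathcal Q\le\mathcal Q_c\le(1+\delta)\mathcal Q. \tag{17}$$
By Step 1, it is a Laplacian form with nonnegative weights. It has no edge $\{i,j\}$ with $i<c<j$.

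*Step 3: replacing vertices by groups.* Let $m_0$ be a large integer and let $m'=\sum_{j=1}^nm_j=\rho^2/(1-\rho^2)$. Choose $K>0$ such that every $N_j=Km_j$ is an integer, and let group $j$ have $N_j$ agents.

Given a Laplacian form $\mathcal F$ on $\{0,\dots,n\}$ with weights $w^{\mathcal F}_{ij}$, join each agent of group $i$ to each agent of group $j\ne i$ with weight $Kw^{\mathcal F}_{ij}/(N_iN_j)$. Also join every pair in group $0$ with weight $(1-\rho)^{2s}/N_0$.

Decompose a state vector into its group averages $x_j$ and its zero-mean parts $u_j$ on the groups. The Laplacian form of this network is
$$K\mathcal F(x)+\sum_{j=0}^n\frac{\mathcal F(\mathbf e_j)}{m_j}\|u_j\|^2+(1-\rho)^{2s}\|u_0\|^2, \tag{18}$$
where $\mathbf e_j$ is the $j$th coordinate vector. Define $\mathcal L_*$ from $\mathcal F=\mathcal Q$. Define $\mathcal L(k)$ from $\mathcal F=\mathcal Q_{k+1}$ for $k<T$, and let $\mathcal L(k)=\mathcal L_*$ afterwards. Then (17) and (18) imply (2).

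If $\sum_{j=0}^nm_jx_j=0$, the Cauchy–Schwarz inequality gives
$$\sum_{j=0}^nm_jx_j^2\le\sum_{j=1}^nm_j(x_j-x_0)^2\le\Big(1+\frac{m'}{m_0}\Big)\sum_{j=0}^nm_jx_j^2 .$$
Apply (16) to $x$ and to each $\mathbf e_j$. It follows from (18) that all nonzero eigenvalues of $\mathcal L_*$ lie in
$$\big[(1-\rho)^{2s},\ (1+m'/m_0)(1+\rho)^{2s}\big],$$
and that zero is simple. By (15), for large $m_0$ a common rescaling of all weights places this interval in $[\alpha,\beta]$. The sequence is then admissible.

Lemma 2 gives
$$(\gamma_T^{\rm all})^2\ge\pi_0\,\frac{m_n}{m'}=\frac{m_0}{m_0+m'}\,\rho^{2T}.$$
Let $m_0\to\infty$, and then let $\rho$ increase to $(\kappa^p-1)/(\kappa^p+1)$. This proves (13).

*Step 4: the Green function.* By (5) and (13), $g\le\ln\frac{\kappa^p+1}{\kappa^p-1}\le\frac2{\kappa^p-1}$. This is the left side of (14).

For the right side, note that
$$E\subset\{z:\ |z|<2\beta,\ \ |\arg z|\le\phi,\ \ \operatorname{Re}z\ge(1-\delta)\alpha\}. \tag{19}$$
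The first condition gives $G\ge\ln2$ on $|z|=4\beta$. Consider the sector $|z|<4\beta$, $|\arg(-z)|<\pi-\phi$. The harmonic function $(\ln2)\operatorname{Re}\big[(-z/(4\beta))^p\big]$ vanishes on its sides and is at most $\ln 2$ on its arc. The maximum principle gives $G(-\alpha)\ge(\ln2)(4\kappa)^{-p}$.

Harnack's inequality in the half-plane $\operatorname{Re}z<(1-\delta)\alpha$ then yields
$$g\ge\frac{1-\delta}{2-\delta}\,G(-\alpha)\ge\frac{\ln2}8(1-\delta)\kappa^{-p}\ge\frac{1-\delta}{12}\,\kappa^{-p}.\qquad∎$$

**Corollary 1.** For $0<\epsilon<1$, let $T(\epsilon)$ be the least $T$ with $\gamma_T^{\rm all}\le\epsilon$. Then
$$\frac{\kappa^p-1}2\ln\frac1\epsilon\ \le\ T(\epsilon)\ \le\ \frac{24\,\kappa^p}{1-\delta}\,\ln\frac{48\,\kappa^{3/2}}{\delta^2(1-\delta)\,\epsilon}.$$
The upper bound is achieved by a linear protocol.

*Proof:* The lower bound follows from (13). For the upper bound, put $u=(T+1)(1-\delta)\kappa^{-p}/12$. Using (5), (14) and $u/(e^u-1)\le e^{-u/2}$, we get $\gamma_T^{\rm lin}\le48\kappa^{3/2}\delta^{-2}(1-\delta)^{-1}e^{-u/2}$. ∎

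**Remark 3.** From (1), $\delta/(2\pi)\le p-1/2\le\delta/2$. Hence, as $\kappa\to\infty$, the time constant keeps the Chebyshev order $\sqrt\kappa$ if and only if $\delta=O(1/\ln\kappa)$. On the other hand, every fixed $\delta<1$ allows a polynomial improvement over the constant gain.

## VI. Explicit Design and the Need for Memory

### A. A Momentum Filter of Fractional Order

The protocol of Theorem 1 is defined through a Gram matrix. We now give a closed-form protocol with the optimal exponent. It uses Bode's idea of a loop with nearly constant phase [14], and its analysis is the exponentially weighted small-gain argument [15]. Define
$$\nu=1-\frac{2\phi}\pi,\qquad b=\frac14\Big(\frac{1-\delta}{8\kappa}\Big)^p,\qquad a=\frac{\nu b}2,\qquad\rho=\frac{1-a}{1+a},\qquad r=\frac{1-b}{1+b}.$$
Note that $1+\nu=1/p$ and $0<r<\rho<1$. The protocol is
$$x(k+1)=x(k)-\sum_{t=0}^k\varepsilon_t\,\mathcal L(k-t)x(k-t),\qquad\sum_{t\ge0}\varepsilon_t\zeta^t=\frac{1-\rho\zeta/2}{4\beta\,(1-r\rho\zeta)^{\nu}}. \tag{20}$$
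Ordinary momentum corresponds to the power $1$ in the denominator. Here the power $\nu$ decreases as the tolerance grows.

**Theorem 4.** There is a constant $C=C(\kappa,\delta)$ such that protocol (20) satisfies $\|e(k)\|\le C\rho^k\|e(0)\|$ on every admissible sequence. Its time constant satisfies
$$\frac1{\ln(1/\rho)}\le\frac4\nu\Big(\frac{8\kappa}{1-\delta}\Big)^p.$$

*Proof:* Define
$$\psi(w)=4\beta\,\frac{(1-\rho/w)(1-rw)^\nu}{1-w/2}.$$
We first show that $\psi(e^{\mathrm i\theta})\notin E$. By symmetry, take $0\le\theta\le\pi$, and put $t=\tan(\theta/2)$. For $0<c<1$,
$$1-ce^{-\mathrm i\theta}=e^{-\mathrm i\theta/2}\big[(1-c)\cos(\theta/2)+\mathrm i(1+c)\sin(\theta/2)\big]. \tag{21}$$
Let $A_c$ be the argument of this number. For $0<\theta<\pi$, it lies in $(0,\pi/2)$ and increases with $c$. Hence
$$\arg\psi=A_\rho-\nu A_r+A_{1/2}\in(0,\pi).$$
There are three cases.

(i) If $t\le b$, then (21) shows that $|1-\rho/w|$ and $|1-rw|$ are less than $4b$. Thus $|\psi|<8\beta(4b)^{1/p}=(1-\delta)\alpha$.

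(ii) If $\theta\ge\pi/3$, both moduli are at least $\sqrt3/2$. Thus $|\psi|\ge2\beta$.

(iii) If $t>b$ and $\theta<\pi/3$, then (21) gives
$$\arg\psi-\phi=\Big[A_{1/2}-\frac{(1-\nu)\theta}2\Big]+\Big[\nu\arctan\frac bt-\arctan\frac at\Big].$$
The first bracket is positive because $\tan A_{1/2}=\sin\theta/(2-\cos\theta)\ge t$. The second is positive because $\arctan(b/t)\ge\pi b/(4t)$ and $a=\nu b/2$.

In every case, (19) gives $\psi\notin E$.

The curve $\psi(e^{\mathrm i\theta})$, $0\le\theta\le\pi$, starts on the real axis to the left of $E$, passes through the upper half-plane and ends to the right of $E$. The full curve therefore has winding number $-1$ about each $\lambda\in S$. The only pole of $\psi$ in the unit disc is the simple pole at $0$. By the argument principle, $\psi-\lambda$ has no zero in the closed disc. The maximum principle and compactness give $\vartheta<1$ with
$$\Big|\frac{\delta\lambda}{\psi(w)-\lambda}\Big|\le\vartheta,\qquad|w|\le1,\ \lambda\in S. \tag{22}$$

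Use (8), and put $v_k=\rho^{-k}\mathcal L_*^{1/2}e(k)$. Fix a unit eigenvector of $\mathcal L_*$ with eigenvalue $\lambda$. Let $V(w)$ and $D(w)$ be the formal generating series of the components of $v_k$ and $\Delta_kv_k$ along it. Then (20) becomes
$$V=\frac{\psi}{(1-w/\rho)(\psi-\lambda)}\,V(0)+\frac\lambda{\psi-\lambda}\,D.$$
Since $\psi(\rho)=0$, the first coefficient is holomorphic on the closed disc. It is bounded there by some $C_0(\kappa,\delta)$, uniformly in $\lambda\in S$.

Let $\|v\|_T^2=\sum_{k\le T}\|v_k\|^2$. Causality, Parseval's identity and (22) give $\|v\|_T\le C_0\|v_0\|+\vartheta\|v\|_T$. The first claim follows with $C=\sqrt\kappa\,C_0/(1-\vartheta)$. The second follows from $\ln(1/\rho)\ge2a$. ∎

### B. Limitation of Memoryless Gain Sequences

On a fixed uncertain graph, gain sequences and protocols with memory have the same optimal rate. For large $\kappa$, any fixed positive tolerance separates them. Define
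$$f(t)=\ln\big(|1-t|+\delta t\big),\qquad J(u)=\int_0^\infty f(t)\,t^{-u-1}dt,\quad0<u<1.$$

**Theorem 5.** The function $J$ has a unique zero $q=q(\delta)$, and $p<q<1$. For every $T\ge1$,
$$\gamma_T^{\rm gain}\ge\exp\Big(-T\Big(2+\ln\frac2\delta\Big)\kappa^{-q}\Big).$$

*Proof:* The function $f$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$, where $t_0=2/(1+\delta)$. Thus $t_0^uJ(u)=\int f(t)(t/t_0)^{-u}\,dt/t$ is strictly decreasing in $u$. It tends to $-\infty$ as $u\to1$, because $f(t)\sim-(1-\delta)t$ at zero.

Let $\mu=e^{\mathrm i\phi}\cos\phi$. This number is not real and $|1-\mu|=\delta$. Hence $f(t)>\ln|1-t\mu|$ for $t\ne0,1$, and
$$J(p)>\operatorname{Re}\int_0^\infty\ln(1-t\mu)\,t^{-p-1}dt=\operatorname{Re}\frac{\pi(-\mu)^p}{p\sin\pi p}=0,$$
since $p(\pi-\phi)=\pi/2$. This proves the first statement.

Normalize $\alpha=1$. Let $X$ be a random variable with density $qx^{-q-1}$ on $[1,\infty)$, and let $Y=\min(X,\kappa)$. For $\varepsilon>0$, the sign pattern of $f$ and $J(q)=0$ give
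$$\mathbb Ef(\varepsilon X)=q\varepsilon^q\int_\varepsilon^\infty f(t)\,t^{-q-1}dt\ge0.$$
Since $\delta\max(1,t)\le e^{f(t)}\le2\max(1,t)$, we have $f(tu)\le f(t)+\ln(2u/\delta)$ for $u\ge1$. Therefore
$$\mathbb Ef(\varepsilon Y)\ge-\mathbb E\Big[\ln\frac{2X}{\delta\kappa};\,X>\kappa\Big]=-\Big(\frac1q+\ln\frac2\delta\Big)\kappa^{-q}. \tag{23}$$

Take $\mathcal L(k)=(1\pm\delta)\lambda(I-\Pi)$ with $\lambda\in[1,\kappa]$, choosing the worse sign at each step. A positive gain multiplies $\|e\|$ by $e^{f(\varepsilon(k)\lambda)}$, and a nonpositive gain does not decrease it. Sum (23) over the positive gains among the first $T$. Since $1/q<2$, some value $\lambda$ of $Y$ gives the stated bound. ∎

**Remark 4.** This proof uses only a complete graph whose weights fluctuate by a common factor. The separation between Theorems 4 and 5 therefore also holds for the smaller class in which the topology is fixed and each weight has relative error at most $\delta$.

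## VII. Illustrative Examples

*1) One nominal eigenvalue.* For $S=\{\lambda\}$, the region $E$ is a disc and $e^{-g}=\delta$. The constant gain $1/\lambda$ attains this rate.

*2) A known nominal spectrum.* Let $S$ consist of $n$ points, and let $h(z)=\prod_{\lambda\in S}(1-z/\lambda)$ be the finite-time filter of [2]. For small $\delta$,
$$\{|h|\le c_1\delta\}\subset E\subset\{|h|\le c_2\delta\},$$
with $c_1,c_2>0$ depending only on $S$. The Green function of $\{|h|\le c\}$ is $n^{-1}\ln(|h|/c)$. Thus finite-time consensus is replaced by the optimal linear rate $e^{-g}\in[(c_1\delta)^{1/n},(c_2\delta)^{1/n}]$.

*3) An uncertain nominal spectrum.* Table I lists the exponent (1) for $S=[\alpha,\beta]$.

**Table I.** Optimal exponent for several tolerances

| $\delta$ | $\to0$ | $0.1$ | $1/3$ | $1/2$ | $\sqrt3/2$ | $\to1$ |
|---|---|---|---|---|---|---|
| $(1+\delta)/(1-\delta)$ | $1$ | $1.22$ | $2$ | $3$ | $13.9$ | $\infty$ |
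| $p$ | $1/2$ | $0.516$ | $0.561$ | $3/5$ | $3/4$ | $1$ |

For instance, let $\kappa=10^6$ and $\delta=0.1$. By (14), the time constant $1/g$ lies between $6.2\times10^2$ and $1.7\times10^4$. The best constant gain has a time constant of about $6.1\times10^5$.

## VIII. Conclusion

Graph filtering extends to networks that change at every step once each nominal eigenvalue is replaced by a complex disc. The Green function of the resulting region gives the exact optimal rate of linear protocols, and of all deterministic distributed algorithms when signed weights are admitted. For nonnegative weights and an interval of nominal eigenvalues, the optimal exponent of $\kappa$ is $\pi/(2\pi-2\arcsin\delta)$. An explicit filter with memory attains it, and no memoryless gain sequence does.

Three questions remain. With nonnegative weights, the time constant of general algorithms is determined here only up to a factor depending on $\delta$. For errors restricted to the individual weights of a fixed topology, our upper bounds apply, but we do not claim that they are optimal. Finally, we do not know whether gain sequences attain the exponent $q$ of Theorem 5.
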